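\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox,hyperref}
\tcbset{colback=blue!5!white,colframe=gray!80!black}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title{BFMT Revisited: A Short Proof of the Convergence Rate\\ via Importance Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tree samplers steer a generative model toward a reward-tilted distribution using terminal rewards alone. For the Bootstrap Flow-Map Tree (BFMT), Ji et al.~\cite{ji} state that the total variation error after $M$ reward queries, at depth $T$ and inverse temperature $\beta$, is $\cO(\beta T^2M^{-1/4})$. Their argument follows value errors through every level of the tree. We give a shorter proof from a subset of the hypotheses they use. The selection probabilities along a path cancel exactly, so the sampler performs one round of importance resampling among the subtrees of the root. Jensen's inequality then bounds its error by $\cO(\beta M^{-1/2})$ at any depth. We also cover the continuous policy that appears in the original proof, as well as adaptive visit counts. An example shows that without some hypothesis on the counts the sampler need not converge.
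\end{abstract}

\section{Introduction}

When a reward is expensive to evaluate, as in molecular design, the accuracy of a sampler has to be measured against the number of evaluations it uses. Tree samplers save evaluations by storing every denoising path and reusing its reward. A convergence rate tells us how much accuracy a given budget buys.

Jain et al.~\cite{jain} argue that their tree sampler is consistent, and give no rate. Ji et al.~\cite[Proposition 4.3]{ji} state the rate $\cO(\beta T^2M^{-1/4})$ for BFMT. They bound the value error at one node by balancing a variance estimate against Hoeffding's inequality, propagate the worst error up the tree, convert it into an error for each transition, and sum over the transitions. Two of these four stages each cost a factor $T$. This suggests a question.

\begin{tcolorbox}
\emph{Can the sampling error of a tree be bounded without showing that its value estimates are accurate?}
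\end{tcolorbox}

It can. The estimates obey the soft Bellman equation of the finite tree exactly, however far they are from the true values, and this determines the output law in closed form.

\begin{tcolorbox}[title={\textbf{Contributions}}]
\begin{itemize}[itemsep=1pt,topsep=0pt,leftmargin=*]
\item \textbf{A Short Proof of the Rate}: One identity and one use of Jensen's inequality give a stronger bound, with no Lipschitz condition and no dependence on depth (Proposition 2).
\item \textbf{A Direct Proof of Path Exactness}: A change of variables shows that BFMT rollouts follow the DDPM law (Proposition 1), so no result of \cite{ji} is assumed.
\item \textbf{The Role of Node Selection}: The rate holds for any selection rule that meets the visit guarantees assumed in \cite{ji} (Proposition 3), and can fail otherwise (Proposition 4).
\end{itemize}
\end{tcolorbox}

\section{Methodology: The Tree as a Random Measure}

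\textbf{Background:} Write $\mu(f)=\int f\,d\mu$ and $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. Let $p$ be the prior on $\mathbb{R}^d$, let $r$ be a measurable reward with values in $[0,R]$, and let $\beta>0$. The target is
\[
\pi^*(dx)=\frac{h(x)\,p(dx)}{Z},\qquad h=e^{\beta r},\qquad Z=p(h),\qquad 1\le h\le K:=e^{\beta R}.
\]
Number the transition times, which need not be evenly spaced, by \emph{levels} $t=0,\dots,T$. The noise schedule has $(\alpha_0,\sigma_0)=(1,0)$ and $\alpha_T=0$. For $t\ge1$ it has $\sigma_t>0$, with $\lambda_t=\alpha_t^2/\sigma_t^2$ strictly decreasing. The DDPM forward chain can be written as
\[
X_0\sim p,\qquad X_t=\alpha_t\,(X_0+W_{1/\lambda_t})\quad(0<t<T),
\]
where $W$ is an independent Brownian motion and $X_T$ is independent Gaussian noise. Given $X_t=x$, Bayes' rule defines the law $P_t(x,\cdot)$ of $X_{t-1}$, called the DDPM kernel, and the law $p_{t,x}$ of $X_0$. Thus $p_{t,x}=\delta_xP_t\cdots P_1$ and $p_{T,x}=p$.

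A BFMT rollout from $x_t$ draws one sample $x_0\sim p_{t,x_t}$ from a flow map, which we take to be exact, as in \cite{ji}. The bootstrap sufficient statistic (BSS) recursion then fills in the path. For $s=t,\dots,2$,
\begin{equation}\label{eq:bss}
x_{s-1}=\alpha_{s-1}\,\frac{\bar\alpha\sigma_s^2\,(\bar\alpha x_0+\bar\sigma\varepsilon_s)+\alpha_s\bar\sigma^2x_s}{\bar\alpha^2\sigma_s^2+\alpha_s^2\bar\sigma^2},
\qquad \frac{\bar\alpha}{\bar\sigma}=\sqrt{\lambda_{s-1}-\lambda_s},
\end{equation}
with independent $\varepsilon_s\sim\mathcal N(0,I)$. The condition on $\bar\alpha/\bar\sigma$ is the choice of the auxiliary time $r^*$ in \cite{ji}. The following statement contains their Proposition 4.1.

\begin{tcolorbox}[title={\textbf{Proposition 1} (BSS Rollouts Are DDPM Paths)}]
For every starting state $x_t$, the rollout $(x_t,x_{t-1},\dots,x_0)$ is a Markov chain with kernels $P_t,\dots,P_1$.
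\end{tcolorbox}

\paragraph{Trees and Values} By Proposition 1 we may draw all states in advance. Give each node $v$, at level $t\ge1$ and with state $x_v$, an infinite sequence of \emph{candidate} children $v_1,v_2,\dots$, whose states are conditionally independent with law $P_t(x_v,\cdot)$. A rollout from $v$ uncovers the next unused candidate of $v$, then the first candidate of that child, and so on down to level $0$. The search therefore decides only the \emph{widths} $B(v)\ge1$, the numbers of candidates uncovered. The soft backup sets $\hat V(v)=r(x_v)$ at a leaf, and elsewhere
\begin{equation}\label{eq:backup}
e^{\beta\hat V(v)}=\frac1{B(v)}\sum_{i\le B(v)}e^{\beta\hat V(v_i)}.
\end{equation}

\paragraph{The Sampling Policy} The policy analyzed in \cite{ji} tilts each transition by $e^{\beta\hat V}$. This has two readings, and we treat both.
\begin{itemize}[itemsep=1pt,leftmargin=*]
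\item The \emph{tree policy} starts at the root, at level $T$, and repeatedly moves to a child with probability proportional to $e^{\beta\hat V}$. Let $q_M$ be the law of the final state. This law includes the randomness of the tree, since a given finite tree is at distance $1$ from any target without atoms.
\item The \emph{continuous policy}, written out in the proof in \cite{ji}, uses the kernels $\hat Q_t(x,dy)\propto e^{\beta\hat V_{t-1}(y)}P_t(x,dy)$. Here $\hat V_0=r$, and $\hat V_t(y)$ is the value of a tree rooted at state $y$ and level $t$. This is an idealization, because it needs an estimate at every state. The estimates must be jointly measurable and may depend on one another in any way. Let $\tilde q_M$ be the law of the final state given the estimates.
\end{itemize}

\paragraph{Hypotheses} Proposition 4.3 of \cite{ji} does not list its regularity assumptions. Besides a bounded reward and Lipschitz continuity, its proof uses the following.
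\begin{enumerate}[label=(H\arabic*),itemsep=1pt,leftmargin=*]
\item A node with $N$ visits has $B=\lceil C\sqrt N\,\rceil$ children.
\item The sample sizes, that is, the widths, are nonrandom. The proof relies on this when it applies the variance formula and Hoeffding's inequality at those sizes.
\item Each child receives about $N/B$ independent rollouts.
\item The nodes whose values are used have about $cM$ visits, for a constant $c>0$.
\end{enumerate}
For the tree policy we need only (H2), and (H1) at the root. For the continuous policy we add (H4) at the root of each tree. As in \cite{ji}, where a variance bound $(K-1)^2/4$ is absorbed into the constant, $\cO(\cdot)$ may depend on $R$, on the constants in the hypotheses, and on an upper bound for $\beta$. In particular $K-1\le\beta RK=\cO(\beta)$.

\medskip\noindent\textbf{Proposed Approach:} We attach to each node a probability measure on the leaves below it:
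\begin{equation}\label{eq:measure}
\hat p_v=\delta_{x_v}\ \text{ at a leaf},\qquad \hat p_v=\frac1{B(v)}\sum_{i\le B(v)}\hat p_{v_i}\ \text{ elsewhere}.
\end{equation}
The tree policy turns out to sample exactly from the root's measure tilted by $h$. Under (H2) that measure is an average of independent unbiased estimates of $p$, one for each child of the root. Nothing else about the lower levels enters the proof.

\begin{tcolorbox}[title={\textbf{Proposition 2} (BFMT Convergence Rate)}]
Let $0\le r\le R$, and let the widths be nonrandom, or independent of the candidate states.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If the root has at least $C\sqrt M$ children, then
\[
\TV(q_M,\pi^*)\le\frac{K-1}{C\sqrt M}=\cO\big(\beta M^{-1/2}\big).
\]
\item If the tree defining each $\hat V_t(y)$ has at least $b=C\sqrt{cM}$ children at its root, then
\[
\E\,\TV(\tilde q_M,\pi^*)\le\frac{T(K-1)}{2\sqrt b}=\cO\big(\beta TM^{-1/4}\big).
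\]
\end{enumerate}
In particular, both errors are $\cO(\beta T^2M^{-1/4})$.
\end{tcolorbox}

By Markov's inequality, the rate in (b) also holds at any fixed confidence level. The proofs are in Appendices~\ref{app:rate} and~\ref{app:bss}, and they do not use the next section.

\section{Extensions and Results}

\paragraph{Effect of Adaptive Selection} BFMT grows its tree by a budget-aware rule, BASE, which looks at the rewards already seen. For such a rule (H2) is an idealization. It can be dropped if (H3) or (H4) is read as a lower bound on the counts.

Call a tree \emph{$\eta$-wide} if there are nonrandom integers $b_t\ge1$ and a nonrandom set $F$ of levels, containing the level of the root, with the following properties. At a level $t\notin F$ every width equals $b_t$. At a level $t\in F$ the widths are chosen by any rule, subject to $B(v)\ge b_t$. Finally, $\sum_{t\in F}b_t^{-1/2}\le\eta$.

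\begin{tcolorbox}[title={\textbf{Proposition 3} (Rate under Any Selection Rule)}]
If the trees involved are $\eta$-wide, then
\[
\TV(q_M,\pi^*)\le K\eta,\qquad \E\,\TV(\tilde q_M,\pi^*)\le2(K-1)T\eta.
\]
\end{tcolorbox}

Suppose each root has at least $cM$ visits. Under (H1) and (H3) it has $\Omega(\sqrt M)$ children, each with $\Omega(\sqrt M)$ independent rollouts. Taking $F$ to be the top two levels, with $b_t=1$ below them, gives $\eta=\cO(M^{-1/4})$. Under (H1) and (H4) at every node, taking $F$ to be all levels gives $\eta=\cO(TM^{-1/4})$. Table~\ref{tab:rates} collects the results.

\begin{table}[h]
\centering
\caption{Total variation error under (H1). For fixed $\beta>0$, every entry is $\cO(T^2M^{-1/4})$.}
\label{tab:rates}
\smallskip
\begin{tabular}{lll}
\toprule
Visit counts & Tree policy & Continuous policy\\
\midrule
Nonrandom (H2) & $\cO(\beta M^{-1/2})$ & $\cO(\beta TM^{-1/4})$\\
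Adaptive, with (H3) at the root & $\cO(M^{-1/4})$ & $\cO(\beta TM^{-1/4})$\\
Adaptive, with (H4) at every node & $\cO(TM^{-1/4})$ & $\cO(\beta T^2M^{-1/4})$\\
\bottomrule
\end{tabular}
\end{table}

The last row is included because \cite{ji} applies (H4) at every level. A single tree with $T\ge2$ cannot meet that condition for large $M$, since the $C\sqrt M$ children of its root share $M$ visits. The first two bounds for the tree policy do apply to trees built from $M$ rollouts.

\paragraph{Impact of BASE} BASE selects a child with probability proportional to $\hat V^{1/\zeta}$, where $\zeta$ is the fraction of the budget that remains. It can abandon a child after one poor rollout, and the resulting bias need not vanish. Some hypothesis on the counts is therefore necessary.

\begin{tcolorbox}[title={\textbf{Proposition 4} (BASE Alone Does Not Ensure Convergence)}]
Let $T=2$, $p=\mathcal N(0,1)$, $r(x)=\min\{\max\{x,0\},1\}$ and $\beta>0$. Grow the tree for $M$ rounds with branching capacity $\lceil\sqrt N\,\rceil$, selecting by BASE (arbitrarily if all values are zero). Then $\liminf_{M\to\infty}\TV(q_M,\pi^*)>0$.
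\end{tcolorbox}

\paragraph{Dependence on $\beta$} The constant in $\cO(\beta T^2M^{-1/4})$ cannot be uniform in $\beta$ for the tree policy. Under (H2) each of the at most $M$ leaves has law $p$, so $q_M(A)\le Mp(A)$. Take $p=\mathcal N(0,1)$ and choose $a$ with $p([a,\infty))=e^{-\beta}$. Let $r$ rise linearly from $0$ at $a-1$ to $1$ at $a$, and be constant on either side. The set $A=(a-1,\infty)$ has $\pi^*(A)\ge1/2$ and $p(A)=e^{-\beta+\cO(\sqrt\beta)}$. With $M=\lceil e^{\beta/2}\rceil$ and $\beta\to\infty$, the error is at least $1/2-o(1)$, while $\beta T^2M^{-1/4}\to0$.

\paragraph{Related Work}

\paragraph{Tree-Based Samplers} The closest work is \cite{ji}, which contains the only earlier argument for this rate that we know of. The idea of telescoping the policy comes from the consistency argument of Jain et al.~\cite[Proposition 1]{jain}. We apply it to the estimated values of a finite tree. Our proof of Proposition 2(b) keeps the last two stages of \cite{ji}, a perturbation bound and a sum over levels, but it needs the value error only in mean. The branching rule (H1) is progressive widening \cite{couetoux}. Branch weights and the bias of adaptive expansion also appear in the policy-gradient analysis of \cite{lu}.

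\paragraph{Importance Resampling} At depth one, the tree policy is sampling importance resampling \cite{rubin}, also called soft best-of-$n$, whose bias is known to be inversely proportional to the sample size \cite{agapiou}. The Jensen step we use is known in that setting \cite[Lemma 1]{verdun}, and in minorization bounds for iterated resampling and particle Gibbs samplers \cite{lindsten,andrieu,cardoso}. Treating the output of an inner sampler as one properly weighted sample is the principle of nested SMC \cite{naesseth}. Our contribution is to reduce the BFMT bound to this argument.

\paragraph{Stochastic Flow Maps} A single transition built from the sufficient statistic was shown to follow the DDPM kernel by Holderrieth et al.~\cite[Proposition 4.3]{holderrieth}. The coordinates in our proof of Proposition 1 are those of stochastic localization; see \cite{montanari} and \cite[Appendix A]{benton}.

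\paragraph{Conclusion} Descending a tree by its soft values is one round of importance resampling. When the widths do not depend on the samples, the width of the root controls the error and the depth plays no part. When they do, the rate survives under the visit guarantees assumed in \cite{ji}, which BASE does not itself provide.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI model.

\newpage
\appendix
\section*{Appendix Table of Contents}
\begin{itemize}[itemsep=0pt]
\item[\ref{app:rate}] The convergence rate \dotfill\pageref{app:rate}
\item[\ref{app:bss}] BSS rollouts are DDPM paths \dotfill\pageref{app:bss}
\item[\ref{app:adaptive}] Extension to any selection rule \dotfill\pageref{app:adaptive}
\item[\ref{app:base}] The example for BASE \dotfill\pageref{app:base}
\end{itemize}

\section{Proof of Proposition 2}\label{app:rate}

\begin{tcolorbox}[title={\textbf{Proposition 2} (BFMT Convergence Rate, Restated)}]
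Let the widths be independent of the candidate states. (a) If the root has at least $C\sqrt M$ children, then $\TV(q_M,\pi^*)\le(K-1)/(C\sqrt M)$. (b) If every root has at least $b$ children, then $\E\,\TV(\tilde q_M,\pi^*)\le T(K-1)/(2\sqrt b)$.
\end{tcolorbox}

\begin{proof}
By conditioning on the widths, we may assume that they are nonrandom.

\paragraph{Step 1: Identify the Output Law.}
Comparing \eqref{eq:backup} with \eqref{eq:measure} gives $e^{\beta\hat V(v)}=\hat p_v(h)$. Given the tree, a descent from $v$ ends in a set $A$ with probability
\begin{equation}\label{eq:descent}
\hat p_v(h\one_A)\,/\,\hat p_v(h).
\end{equation}
This is clear at a leaf, and it passes from the children to their parent because
\[
\sum_{i\le B(v)}\frac{\hat p_{v_i}(h)}{B(v)\,\hat p_v(h)}\cdot\frac{\hat p_{v_i}(h\one_A)}{\hat p_{v_i}(h)}=\frac{\hat p_v(h\one_A)}{\hat p_v(h)}.
\]
These identities hold for every tree. Now let $v$ be at level $t$ and condition on $x_v=x$. As the widths are nonrandom, the measures $\hat p_{v_i}$ are independent. Each has mean $\int p_{t-1,y}\,P_t(x,dy)=p_{t,x}$, by induction on $t$.

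\paragraph{Step 2: Apply Jensen's Inequality at the Root.}
Let $\hat p_1,\dots,\hat p_B$ be the measures of the root's children. They are independent with mean $p$, so $w_i=\hat p_i(h)\le K$ has mean $Z\ge1$. By \eqref{eq:descent}, independence, and the convexity of $1/x$,
\begin{align*}
q_M(A)=\sum_{i=1}^B\E\,\frac{\hat p_i(h\one_A)}{w_1+\dots+w_B}
&\ge\sum_{i=1}^B\E\big[\hat p_i(h\one_A)\big]\;\E\,\frac1{K+\sum_{j\ne i}w_j}\\
&\ge\frac{BZ\,\pi^*(A)}{K+(B-1)Z}\ \ge\ \frac{B}{B+K-1}\,\pi^*(A).
\end{align*}
Hence $\pi^*(A)-q_M(A)\le(K-1)/B$ for every $A$. This proves (a).

\paragraph{Step 3: Treat the Continuous Policy.}
Put $h_t(y)=p_{t,y}(h)$ and $\hat h_t=e^{\beta\hat V_t}$, so that $\hat h_0=h_0=h$. For $t\ge1$, Step 1 shows that $\hat h_t(y)$ is an average of at least $b$ independent variables in $[1,K]$ with mean $h_t(y)$. Therefore
\begin{equation}\label{eq:mean}
\E\,|\hat h_t(y)-h_t(y)|\le\epsilon:=(K-1)/(2\sqrt b).
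\end{equation}
The kernels $\Pi_t(x,dy)=h_{t-1}(y)P_t(x,dy)/h_t(x)$ telescope, so their chain ends with law $\pi^*$. If $P$ is a probability measure and $f,g\ge1$ are labelled so that $P(f)\ge P(g)$, then $f/P(f)-g/P(g)\le|f-g|$. The tilts of $P$ by $f$ and by $g$ are thus within $P(|f-g|)$ in total variation. With \eqref{eq:mean}, this gives $\E\,\TV(\hat Q_t(x,\cdot),\Pi_t(x,\cdot))\le\epsilon$ for every $x$. Finally,
\[
\hat Q_T\cdots\hat Q_1-\Pi_T\cdots\Pi_1=\sum_{t=1}^T\Pi_T\cdots\Pi_{t+1}\,(\hat Q_t-\Pi_t)\,\hat Q_{t-1}\cdots\hat Q_1.
\]
In each term the kernels on the left are nonrandom, and those on the right cannot increase total variation. So $\E\,\TV(\tilde q_M,\pi^*)\le T\epsilon$, which is (b).
\end{proof}

\section{Proof of Proposition 1}\label{app:bss}

\begin{proof}
Put $u_s=\alpha_sx_s/\sigma_s^2$. Dividing the numerator and denominator in \eqref{eq:bss} by $\sigma_s^2\bar\sigma^2$ turns the recursion into
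\begin{equation}\label{eq:walk}
u_{s-1}=u_s+(\lambda_{s-1}-\lambda_s)\,x_0+\sqrt{\lambda_{s-1}-\lambda_s}\;\varepsilon_s.
\end{equation}
In the same coordinates the forward chain is $\alpha_sX_s/\sigma_s^2=\lambda_sX_0+W'_{\lambda_s}$, where $W'_\lambda=\lambda W_{1/\lambda}$ and $W'_0=0$. By time inversion $W'$ is a Brownian motion, and its increments after time $\lambda_t$ are independent of $(X_0,X_t)$. Hence, given $X_t=x_t$, the variable $X_0$ has law $p_{t,x_t}$ and $X_{t-1},\dots,X_1$ obey \eqref{eq:walk} with independent standard noises. This is the definition of a rollout. A rollout therefore has the law of the forward chain read backward from $X_t=x_t$, which is Markov with kernels $P_t,\dots,P_1$. Both laws are weakly continuous in $x_t$ and $X_t$ has full support, so they agree for every $x_t$.
\end{proof}

\section{Proof of Proposition 3}\label{app:adaptive}

We use one textbook fact \cite[Sections 4.4 and 4.7]{durrett}. Let $\bar\xi_k$ be the running means of i.i.d.\ variables with mean $m$ and values in an interval of length $\omega$. They form a backward martingale, so Doob's $L^2$ inequality gives
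\begin{equation}\label{eq:doob}
\E\sup_{k\ge b}|\bar\xi_k-m|\le2\sqrt{\operatorname{Var}\bar\xi_b}\le\omega/\sqrt b.
\end{equation}

\begin{proof}
Let $f$ take values in a closed interval of length $\omega$, and let $o$ be the root of an $\eta$-wide tree, at level $t$ with state $x$. We first show that
\begin{equation}\label{eq:onesided}
\E\big(\hat p_o(f)-p_{t,x}(f)\big)^+\le\omega\eta.
\end{equation}

\paragraph{Step 1: Dominate Every Selection Rule.}
On the tree of all candidates, put $U_v=f(x_v)$ at the leaves. At a level $s\ge1$ put $U_v=\sup_k\frac1k\sum_{i\le k}U_{v_i}$, where $k\ge b_s$ if $s\in F$ and $k=b_s$ otherwise. Then $\hat p_o(f)\le U_o$ under any rule. Given $x_v$, the $U_{v_i}$ are i.i.d.\ in the same interval as $f$. Call their mean $m_v$. By \eqref{eq:doob}, $\E[U_v\mid x_v]\le m_v+\omega b_s^{-1/2}\one_{\{s\in F\}}$. Induction on the level gives
\[
m_o\le p_{t,x}(f)+\omega\sum_{s\in F,\ s<t}b_s^{-1/2}.
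\]
Adding $\E|U_o-m_o|\le\omega b_t^{-1/2}$, which is \eqref{eq:doob} at the root, proves \eqref{eq:onesided}.

\paragraph{Step 2: Choose the Test Function.}
For the tree policy take $f=h\,(\one_A-\pi^*(A))$, which has $p(f)=0$ and $\omega=K$. By \eqref{eq:descent} and $\hat p_o(h)\ge1$,
\[
q_M(A)-\pi^*(A)=\E\,\frac{\hat p_o(f)}{\hat p_o(h)}\le\E\,\hat p_o(f)^+\le K\eta.
\]
For the continuous policy, taking $f=h$ and $f=-h$ gives \eqref{eq:mean} with $\epsilon=2(K-1)\eta$. The rest of Step 3 in Appendix~\ref{app:rate} applies unchanged.
\end{proof}

\section{Proof of Proposition 4}\label{app:base}

\begin{proof}
Let $A=(-\infty,0]$, the zero set of $r$. The root $o$ has $B=\sqrt M+\cO(1)$ children. Write $Y_i$ for the state of child $i$, $\hat p_i$ for its measure, and $X_{i1},X_{i2},\dots$ for its candidate leaves. Call the child \emph{live} if $X_{i1}\notin A$. Put $\nu_i=P_1(Y_i,\cdot)$ if it is live, and $\nu_i=\delta_{X_{i1}}$ otherwise.

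\paragraph{Step 1: Find the Limit of One Subtree.}
Fix $\theta\in(0,1)$ and a bounded $f$, and let $i=\lceil\theta B\rceil$. We claim that $\E|\hat p_i(f)-\nu_i(f)|\to0$. With probability $1-2^{-(i-1)}$ an earlier child is live, and that child's value stays positive. On this event, if child $i$ is not live, BASE never selects it and $\hat p_i=\nu_i$.

If child $i$ is live, its value is always at least
\[
\gamma=\inf_{k\ge1}\frac1\beta\log\Big(\frac1k\sum_{j\le k}h(X_{ij})\Big).
\]
Each of these averages exceeds $1$, and so does their almost sure limit. Hence $\gamma>0$, and the law of $\gamma$ does not depend on $i$. The child is created in round $(\theta^2+o(1))M$. Up to round $(1+\theta^2)M/2$ we have $\zeta\ge(1-\theta^2)/2$, and all values are at most $1$. Given the candidates and the past, each of $\Theta(M)$ selections therefore picks this child with probability at least $\gamma^{2/(1-\theta^2)}/B$. Since $M/B\to\infty$, its visit count and its width tend to infinity in probability. The strong law for its leaves proves the claim.

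\paragraph{Step 2: Average over the Subtrees.}
Integrating the claim over $\theta$ gives $\frac1B\sum_i\E|\hat p_i(f)-\nu_i(f)|\to0$, by bounded convergence. The $\nu_i$ are i.i.d., so $\hat p_o(f)\to\bar p(f):=\E\,\nu_1(f)$ in probability. Put $\rho=P_1(Y_1,A)$, which lies in $(0,1)$ because $P_1(Y_1,\cdot)$ is a nondegenerate Gaussian. Then
\[
\bar p(A)=p(A)+\E[(1-\rho)\rho]>p(A),\qquad
\bar p(D)=\E[(1-\rho)P_1(Y_1,D)]\le p(D)\quad\text{for }D\subseteq A^c.
\]
Since $h=1$ on $A$, formula \eqref{eq:descent} yields
\[
\lim_{M\to\infty}q_M(A)=\frac{\bar p(A)}{\bar p(A)+\bar p(h\one_{A^c})}>\frac{p(A)}{p(A)+p(h\one_{A^c})}=\pi^*(A).\qedhere
\]
\end{proof}

\end{document}
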